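# From Rényi-metric Privacy to Pure Metric Privacy via Envelope Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi-metric differential privacy (RmDP) was recently introduced to analyze covariant obfuscation for private LLM inference. It relaxes metric differential privacy (mDP) by using a Rényi divergence of order $\alpha$, yet still requires that divergence to grow only linearly with distance. We ask how much this relaxation gives away. By what factor must the budget grow before an RmDP mechanism on $N$ inputs is close in total variation to a pure mDP mechanism?

We prove that the worst-case factor is $\Theta(\log N)$ at every fixed order. Uniformly over all orders it is $1+(\log N)/\alpha$, up to a factor $\log\log N$. For Gaussian mechanisms, which motivated the definition, the factor drops to $\Theta(\sqrt{\log N})$. This upper bound holds for every metric and every query, and it implies the Arora–Rao–Vazirani structure theorem. The square root cannot be obtained by Rényi accounting: we construct mechanisms that satisfy the Gaussian RmDP bound at all orders at once and still need a factor $(\log N)^{2/3-o(1)}$. As an application, we give a pure metric guarantee for covariant obfuscation, up to a small total variation error, that does not depend on the length of the text.

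## 1 Introduction

In private LLM inference, some prompts are much closer to each other than others, so privacy is naturally measured against a metric. The standard notion is mDP [2], which bounds the log-likelihood ratio of two inputs by $\epsilon\,d(x,x')$. Gaussian noise never meets this bound for inputs with different means. To analyze the noisy weights of their system AloePri, Lin et al. [1] therefore proposed RmDP, which asks only that
$$D_\alpha(p_x\,\|\,p_{x'})\le \epsilon\, d(x,x').$$

They compare the two notions qualitatively. To our knowledge, nobody has asked what an RmDP budget is worth in terms of mDP. A conversion that answers this question should meet three requirements:

1. **Fidelity.** It should barely change the output distribution of any input, so that every downstream use is preserved.
2. **Consistency.** One converted mechanism should protect all pairs of inputs.
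3. **Scale.** The guarantee should be proportional to $d(x,x')$, however small that distance is.

The usual conversion [3] gives $\big(\epsilon d+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-indistinguishability for one pair at a time. It misses the second and third requirements.

In this paper, we determine the cost of a conversion that meets all three. The cost depends on the kind of noise, for a reason specific to RmDP. A Gaussian divergence is a *squared* Euclidean distance, while RmDP bounds it by an *unsquared* metric. This is the triangle constraint in the semidefinite relaxation of Sparsest Cut, and the factor $\sqrt{\log N}$ known from that problem [4] reappears here. Table 1 summarizes the results.

**Table 1.** Worst-case ratio of the pure budget to $\epsilon$ (first two rows) or $\rho$ (last two rows), for $N$ inputs and a fixed total variation error $\eta\le 1/20$.

| Mechanisms | Upper bound | Lower bound |
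|---|---|---|
| $(\alpha,\epsilon,d)$-RmDP, $\alpha$ fixed | $O(\log N)$ | $\Omega(\log N)$ |
| $(\alpha,\epsilon,d)$-RmDP, any $\alpha$ | $O\big(1+\frac{\log N}{\alpha}\big)$ | $\Omega\big(1+\frac{\log N}{\alpha\log\log N}\big)$ |
| Gaussian, $D_\alpha\le\alpha\rho d$ | $O(\sqrt{\log N})$ | $\Omega(\sqrt{\log N})$ |
| Arbitrary, $D_\alpha\le\alpha\rho d$ for all $\alpha$ | $O(\log N)$ | $\Omega\big((\frac{\log N}{\log\log N})^{2/3}\big)$ |

Our contributions are the following.

- We define envelope mechanisms and use them to convert any RmDP mechanism into an mDP mechanism. For Gaussian mechanisms we save a square root. (Section 4)
- We prove the lower bounds of Table 1. In general, RmDP becomes equivalent to mDP only at order $(\log N)^{1-o(1)}$. Gaussian mechanisms are strictly easier to convert than their Rényi bounds imply. (Section 5)
- We apply the envelope to the offline phase of AloePri. (Section 6)

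## 2 Related Works

### 2.1 Conversions between Privacy Notions

**Pairwise Conversions.** Rényi privacy is due to Mironov [3], and optimal conversions to approximate DP and $f$-DP are given in [6, 7]. These results concern two distributions at a time. Concentrated DP [8] and concentrated geo-privacy [9] let the divergence grow quadratically with distance. Our upper bounds use the linear growth required by RmDP.

**Purification.** Lin, Wang, Ma and Wang [10] turn approximate DP into pure DP by randomized post-processing, and we borrow their word *purification*. Their guarantees depend on the dimension or size of the output space and need a correspondingly tiny $\delta$. Ours allow any output space.

**Extension.** Borgs, Chayes, Smith and Zadik [11] extend a pure mechanism from a subset of a metric space by normalizing a lower Lipschitz envelope of its densities. This is the closest earlier construction, and Lemma 1 follows their argument. We use upper envelopes of mechanisms that need not be pure on any pair of inputs. The new task is to show that the envelope stays close to the original mechanism.

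### 2.2 Methods from Geometry and Combinatorics

**Negative-Type Metrics.** The structure theorem of Arora, Rao and Vazirani [4], refined in [5, 13], finds two large separated sets in a well-spread squared Euclidean metric. Our Gaussian analysis owes to Rothvoss's proof [12] the idea of applying concentration to a local maximum of Gaussian projections. We need an approximation at every input and at any signal strength. We obtain it from one use of the logarithmic Sobolev inequality.

**Induced Matchings.** Our main hard instance starts from the Ruzsa–Szemerédi graphs of Fischer et al. [14], which translate a grid along many nearly orthogonal directions. We confine each direction to one slab and show that this forces every sufficiently short walk to move diffusively. Our simpler instance uses the observation of McGregor et al. [15] that pure privacy leaves each input bit nearly unbiased given the others.

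## 3 Preliminaries

### 3.1 Mechanism Model

Inputs lie in a finite metric space $(\mathcal X,d)$ with $N\ge2$ points. A mechanism $\mathcal M$ assigns an output law $p_x$ to each input $x$. We identify laws with their densities relative to a common measure.

A mechanism is *Gaussian* if $p_x=\mathcal N(f(x),\Sigma)$ on $\mathbb R^k$, for an arbitrary map $f$ and a fixed positive definite $\Sigma$. After a linear change of variables we may take $\Sigma=I$.

### 3.2 Privacy Model

For $\alpha>1$, let $D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$. This quantity is nondecreasing in $\alpha$ and is at least $\mathrm{KL}(p\|q)$.

A mechanism is **$(\alpha,\epsilon,d)$-RmDP** if $D_\alpha(p_x\|p_{x'})\le\epsilon d(x,x')$ for all $x,x'$. It is **$\epsilon$-mDP** if $p_x\le e^{\epsilon d(x,x')}p_{x'}$ for all $x,x'$.

We say that a mechanism has **rate $\rho$** if it is $(\alpha,\alpha\rho,d)$-RmDP for every $\alpha>1$. For a Gaussian mechanism, this condition at any single order is equivalent to
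$$|f(x)-f(x')|^2\le 2\rho\, d(x,x')\quad\text{for all }x,x'. \tag{1}$$

**Definition 1 (Purified Budget).** For $0<\eta<1$, the purified budget $\epsilon^\star_\eta(\mathcal M)$ is the infimum of those $\epsilon'$ for which some $\epsilon'$-mDP mechanism $(q_x)$ on the same output space satisfies $\mathrm{TV}(p_x,q_x)\le\eta$ for all $x$.

### 3.3 Notations

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. The parameters $\epsilon$ and $\rho$ are positive. The letters $c,C$ denote positive absolute constants that may change from line to line. Appendix A states the standard inequalities that we use.

## 4 Envelope Mechanisms

We first define a family of mechanisms that are pure by construction. We then give two theorems on their fidelity. The proofs are in Appendix B.

### 4.1 Definition and Property

**Definition 2 (Envelope).** For $r\in[1,\infty]$ and $L>0$, the $(r,L)$-envelope of $(p_x)$ is the mechanism $q_x=\bar q_x/Z_x$, where
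$$\bar q_x(y)=\Big\|\big(e^{-Ld(x,z)}p_z(y)\big)_{z\in\mathcal X}\Big\|_{\ell_r},\qquad Z_x=\int\bar q_x .$$

**Lemma 1.** We have $1\le Z_x\le N$, and the envelope is $2L$-mDP. It is $L$-mDP if $Z_x$ does not depend on $x$.

### 4.2 Purification Theorems

#### 4.2.1 Arbitrary Mechanisms

For a general mechanism, we match the exponent of the envelope to the Rényi order.

**Theorem 1 (General Purification).** Let $\mathcal M$ be $(\alpha,\epsilon,d)$-RmDP and let $L\ge\epsilon$. Its $(\alpha,L)$-envelope satisfies
$$\mathrm{KL}(p_x\|q_x)\le\frac{2\epsilon\log N}{\alpha L}\quad\text{for all }x.$$
Consequently,
$$\epsilon^\star_\eta(\mathcal M)\le2\epsilon\max\Big\{1,\frac{\log N}{\alpha\eta^2}\Big\}.$$

#### 4.2.2 Gaussian Mechanisms

For a mechanism of rate $\rho$, Theorem 1 gives no better than order $\rho\log N$, whichever $\alpha$ is chosen. Gaussian noise allows much more.

**Theorem 2 (Gaussian Purification).** Let $\mathcal M$ be a Gaussian mechanism on $\mathbb R^k$ of rate $\rho$, and let $L>\rho$. Its $(\infty,L)$-envelope satisfies
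$$\mathrm{KL}(q_x\|p_x)\le\min\Big\{\frac{4\rho^2\log N}{(L+\rho)^2},\ \frac{2\rho^2k}{(L-\rho)^2}\Big\}\quad\text{for all }x.$$
Consequently,
$$\epsilon^\star_\eta(\mathcal M)\le\frac{4\rho}{\eta}\sqrt{\min\{k,\log N\}}.$$

Neither the diameter nor the minimum distance appears in the bound. The unnormalized envelope may be much larger than $p_x$, but their ratio is nearly constant on typical outputs, so normalization removes it.

The following known theorem is a consequence. We include it to show the strength of Theorem 2.

**Corollary 1 (Structure Theorem of [4]).** Suppose that $N$ distinct unit vectors have squared distances that form a metric $d$ with average at least $\delta_0>0$. Then there are two sets of $\Omega(N)$ vectors at $d$-distance $\Omega(1/\sqrt{\log N})$, with constants depending only on $\delta_0$.

**Remark.** The $(\infty,L)$-envelope can be sampled exactly by the rejection method of Karp and Luby [17]. Draw $z$ with probability proportional to $e^{-Ld(x,z)}$, and draw $y\sim p_z$. Accept if $z$ is the first maximizer of $z'\mapsto e^{-Ld(x,z')}p_{z'}(y)$ in a fixed order. The expected number of rounds is at most $N$, and only the accepted $y$ is released.

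## 5 Hard Instances

### 5.1 Overview

We use two mechanisms. The first lives on the hypercube and settles fixed orders and Gaussian noise. The second handles large orders. In it, any given pair of neighbors is distinguished only by an exponentially rare output, yet every output distinguishes a large matching of neighbors. The proofs are in Appendix C.

### 5.2 Sampled-Coordinate Mechanism

Let $\mathcal X=\{\pm1\}^k$ with the Hamming metric, and let $\eta\le1/6$. The mechanism draws a uniform set $I$ of $s$ coordinates. It releases $I$ together with
$$y_i=\frac{6\eta}{\sqrt s}\,x_i+g_i\qquad(i\in I),$$
where the $g_i$ are independent standard Gaussians.

**Theorem 3 (Hypercube Lower Bounds).**

1. For $s=k$, the mechanism is Gaussian of rate $\rho=72\eta^2/k$, and $\epsilon^\star_\eta\ge\rho\sqrt k/(26\eta)$.
2. For $s=\lceil2\alpha^2\rceil\le k$, it is $(\alpha,\epsilon,d)$-RmDP with $\epsilon=144\alpha\eta^2/k$, and $\epsilon^\star_\eta\ge\epsilon k/(90\alpha^2\eta)$.

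Since $k=\log_2N$, Theorem 2 is tight up to an absolute constant, including its dependence on $\eta$. Theorem 1 is tight for fixed $\alpha$ and $\eta$. This covers the order $\alpha=2$ used in [1].

### 5.3 Phase Mechanism

The construction has an integer parameter $m$ and a real parameter $h$. Put $K=\lceil e^h\rceil$ and $A=\lceil7\sqrt m\rceil$.

**Inputs and Directions.** Let $\mathcal X=\{-A,\dots,A\}^m$. Fix directions $\omega_1,\dots,\omega_K\in\{\pm1\}^m$, and write $\varphi_i(x)=\langle\omega_i,x\rangle/m$.

**Metric.** Join $x$ to $x+\omega_i$ by an edge with label $i$ whenever both points lie in $\mathcal X$ and $|\varphi_i(x)|\le16$. Let $d$ be the minimum of $m$ and the distance in this undirected graph.

**Output.** Draw $i\in\{1,\dots,K\}$ uniformly. Release $i$ and an angle $\theta\in[0,2\pi)$ with density
$$\frac1{2\pi}\Big(1+\frac12\cos\big(\theta-\pi\varphi_i(x)\big)\Big).$$

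**Theorem 4 (Phase Mechanism).** There are absolute constants $c_0,C_0,m_0$ with the following property. If $m\ge m_0$ and $10\log m\le h\le c_0m$, the directions can be chosen so that:

1. $D_\beta(p_x\|p_{x'})\le\log3$ for all $\beta>1$ and all $x,x'$;
2. $D_\beta(p_x\|p_{x'})\le C_0\frac{\sqrt{\beta h}}{m}\,d(x,x')$ for $1<\beta\le h/20$ and all $x,x'$;
3. $\epsilon^\star_{1/20}\ge1/5$.

### 5.4 Putting Together

Two choices of $h$ give the remaining bounds of Table 1.

**Theorem 5 (Every Order and All Orders).** Let $N$ exceed an absolute constant.

1. For every $\alpha>1$, there are $\epsilon>0$ and an $(\alpha,\epsilon,d)$-RmDP mechanism on at most $N$ points with
$$\epsilon^\star_{1/20}\ge c\,\epsilon\Big(1+\frac{\log N}{\alpha\min\{\alpha,\log\log N\}}\Big).$$
2. There are $\rho>0$ and a mechanism of rate $\rho$ on at most $N$ points with
$$\epsilon^\star_{1/20}\ge c\,\rho\Big(\frac{\log N}{\log\log N}\Big)^{2/3}.$$

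**Remark.** By part 2, the conclusion of Theorem 2 does not follow from the inequalities $D_\alpha\le\alpha\rho d$, even when all orders are used together.

## 6 Security Analysis of Covariant Obfuscation

AloePri [1] draws a uniform secret permutation $g\in S_n$ of the vocabulary. Let row $w_i$ of a public matrix $W$ concatenate the embedding and head vectors of token $i$, each divided by its noise standard deviation. The obfuscated model is then a randomized post-processing of
$$\mathcal M_2(g)=gW+E,$$
where $E$ has independent standard Gaussian entries. For a text $x\in\mathbb Z_n^l$, we analyze the release $(gx,\mathcal M_2(g))$.

As in [1], the distance between two keys, or two texts, is the least number of vocabulary transpositions carrying one to the other. Texts with different repetition patterns are at infinite distance and receive no guarantee.

**Theorem 6.** Let
$$\rho=\max_{i,j}|w_i-w_j|^2,\qquad T=\log\Big(\tbinom n2/\eta\Big),\qquad L=T-\big(\sqrt T-\sqrt\rho\big)_+^2 .$$
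The $(\infty,L)$-envelope $\mathcal Q$ of $\mathcal M_2$ is $L$-mDP and is within total variation $\eta$ of $\mathcal M_2$ at every key. For every length $l$, the mechanism $x\mapsto(gx,\mathcal Q(g))$ is $L$-mDP.

The proof is in Appendix D. The optional token perturbation of [1] commutes with $g$ in distribution. It is therefore post-processing, and the guarantee survives it.

**Remark.** When $\rho\le T$, the budget is $2\sqrt{\rho T}-\rho$. Otherwise it is $T$, which is below $28$ for $n=150{,}000$ and $\eta=0.01$. That number should not be read as protection, because the proof gives the same budget $T$ for a mechanism that publishes the key. With the embedding noise recommended in [1] and centered embedding columns, $\rho$ is at least twice the hidden size. The theorem thus certifies nothing useful at those parameters. Attacks on the obfuscated weights are studied in [16].

## 7 Discussion and Future Work

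**Remaining Gaps.** Three points are not settled. For growing $\alpha$, Theorems 1 and 5 differ by a factor of at most $O(\log\log N)$, which comes from the side length of the grid. For non-Gaussian mechanisms of rate $\rho$, we only place the exponent of $\log N$ in $[2/3,1]$. For general mechanisms, the dependence on the error lies between $1/\eta$ and $1/\eta^2$.

**Scope.** The lower bounds concern reproducing a whole output distribution. A pure mechanism designed for one particular task may need less budget. Our sampler for Gaussian envelopes runs in time polynomial in $N$, which covers a vocabulary but not the key space $S_n$.

## 8 Conclusion

We measured the distance between Rényi-metric privacy and pure metric privacy. At a fixed order, the worst-case price of purity is $\Theta(\log N)$ in general and $\Theta(\sqrt{\log N})$ for Gaussian noise. Raising the order to $\alpha$ divides the general price by about $\alpha$. The additional Gaussian saving comes from the joint geometry of the outputs, and it does not follow from pairwise Rényi bounds.

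## References

[1] Y. Lin, Q. Zhang, W. Ruan, D. Zhang, J. Hong, Y. Wu, H. Xia, Y. Mao, S. Zhong. Towards privacy-preserving LLM inference via covariant obfuscation. arXiv:2603.01499, 2026.

[2] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.

[3] I. Mironov. Rényi differential privacy. CSF, 2017.

[4] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. J. ACM 56, 2009.

[5] J. R. Lee. On distance scales, embeddings, and efficient relaxations of the cut cone. SODA, 2005.

[6] S. Asoodeh, J. Liao, F. Calmon, O. Kosut, L. Sankar. Three variants of differential privacy: lossless conversion and applications. arXiv:2008.06529, 2020.

[7] A. Riess, J. F. Gomez, F. Calmon, J. Schnabel, G. Kaissis. Optimal conversion from Rényi differential privacy to $f$-differential privacy. arXiv:2602.04562, 2026.

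[8] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[9] Y. Liang, K. Yi. Concentrated geo-privacy. CCS, 2023.

[10] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

[11] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[12] T. Rothvoss. Lecture notes on the ARV algorithm for Sparsest Cut. arXiv:1607.00854, 2016.

[13] A. Chang, A. Naor, K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931, 2024.

[14] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. STOC, 2002.

[15] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

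[16] When secrets reveal themselves: vulnerabilities of covariant transformations in private LLM inference and a low-rank remedy. arXiv:2612.31451, 2026.

[17] R. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. FOCS, 1983.

[18] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math. 97, 1975.

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 1996.

[20] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18, 2013.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.

## A Standard Inequalities

We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, the bound $\mathrm{TV}(p,q)^2\le1-(\int\sqrt{pq})^2$, and the following results. Let $\gamma$ be the standard Gaussian law on $\mathbb R^k$.

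**Logarithmic Sobolev inequality [18].** If $q\propto e^U\gamma$ with $U$ Lipschitz, then $\mathrm{KL}(q\|\gamma)\le\frac12\mathbb E_q|\nabla U|^2$.

**Transportation inequality [19].** We have $W_2(q,\gamma)^2\le2\,\mathrm{KL}(q\|\gamma)$. In particular, $(\mathbb E_{y\sim q}|y|^2)^{1/2}\le\sqrt k+\sqrt{2\,\mathrm{KL}(q\|\gamma)}$.

**Hanson–Wright inequality [20].** If $\xi$ has independent uniform sign entries and $H$ is a nonzero real matrix with zero diagonal, then
$$\Pr\big[|\xi^{\top}H\xi|>t\big]\le2\exp\big(-c\min\{t^2/\|H\|_F^2,\ t/\|H\|_{\rm op}\}\big).$$

**Hoeffding's inequalities [21].** A sum of at most $K$ independent variables in $[0,R]$ exceeds its mean by $t$ with probability at most $e^{-2t^2/(KR^2)}$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement.

## B Proofs of the Purification Theorems

### B.1 Proof of Lemma 1

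We have $p_x\le\bar q_x\le\sum_zp_z$, so $1\le Z_x\le N$. The triangle inequality gives $\bar q_x\le e^{Ld(x,x')}\bar q_{x'}$. Exchanging $x$ and $x'$ and integrating gives $Z_{x'}\le e^{Ld(x,x')}Z_x$. Both privacy claims follow. ∎

### B.2 Proof of Theorem 1

The divergences are finite, so the laws $p_z$ are mutually absolutely continuous. Fix $x$, and put $d_z=d(x,z)$ and $\lambda=\alpha L$. Let $w$ be the probability vector with $w_z\propto e^{-\lambda d_z}$. Then
$$q_x=\frac{u}{\int u},\qquad u=\Big(\sum_zw_zp_z^\alpha\Big)^{1/\alpha}.$$

The normalizer of $w$ is at least $1$, so $\sum_zw_ze^{\lambda d_z}\le N$. By Jensen's inequality,
$$\sum_zw_zd_z\le\frac{\log N}\lambda,\qquad\sum_zw_ze^{\tau d_z}\le N^{\tau/\lambda}\quad(0\le\tau\le\lambda). \tag{2}$$

Take $\tau=(\alpha-1)\epsilon$, which is at most $\lambda$. Jensen's inequality, RmDP and (2) give
$$\Big(\int u\Big)^\alpha\le\mathbb E_{p_x}\Big[\Big(\frac u{p_x}\Big)^\alpha\Big]=\sum_zw_ze^{(\alpha-1)D_\alpha(p_z\|p_x)}\le N^{(\alpha-1)\epsilon/\lambda}.$$
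Hence $\log\int u\le\epsilon(\log N)/\lambda$.

Concavity of the logarithm gives $\log u\ge\sum_zw_z\log p_z$. Using $\mathrm{KL}(p_x\|p_z)\le\epsilon d_z$ and (2), we get
$$\mathrm{KL}(p_x\|q_x)\le\sum_zw_z\mathrm{KL}(p_x\|p_z)+\log\int u\le\frac{2\epsilon\log N}{\lambda}.$$

For the last claim, take $L=\epsilon\max\{1,\log N/(\alpha\eta^2)\}$ and apply Pinsker's inequality and Lemma 1. ∎

### B.3 Proof of Theorem 2

Fix $x$ and translate so that $f(x)=0$. Then $p_x=\gamma$. Write $v_z=f(z)$ and $d_z=d(x,z)$. We have $\bar q_x=e^U\gamma$, where
$$U(y)=\max_z\Big(\langle y,v_z\rangle-\tfrac12|v_z|^2-Ld_z\Big)\ge0 .$$

Let $z^*(y)$ be the first maximizer in a fixed order. The function $U$ is Lipschitz, and $\nabla U=v_{z^*}$ almost everywhere. A point $z\ne x$ with $v_z=0$ is never a maximizer.

**Step 1: the mass of one cell.** This step needs only $L\ge\rho$. Put
$$b_z=\int_{\{z^*=z\}}\bar q_x=e^{-Ld_z}\,p_z(z^*=z).$$
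Suppose $v_z\ne0$. Under $p_z$, write $y=v_z+g$ with $g\sim\gamma$. Since $U\ge0$, the event $z^*=z$ implies
$$\langle g,v_z\rangle\ge Ld_z-\tfrac12|v_z|^2 .$$
The right side is nonnegative by (1). The Gaussian tail bound therefore gives
$$b_z\le\exp\Big(-Ld_z-\frac{(Ld_z-|v_z|^2/2)^2}{2|v_z|^2}\Big)=\exp\Big(-\frac{(Ld_z+|v_z|^2/2)^2}{2|v_z|^2}\Big). \tag{3}$$

**Step 2: the bound in terms of $N$.** Let $P_z=q_x(z^*=z)=b_z/Z_x\le b_z$. Substituting $d_z\ge|v_z|^2/(2\rho)$ into (3) gives
$$|v_z|^2\le\frac{8\rho^2}{(L+\rho)^2}\log\frac1{P_z}$$
whenever $P_z>0$. This also holds trivially for $z=x$. By the logarithmic Sobolev inequality,
$$\mathrm{KL}(q_x\|\gamma)\le\frac12\sum_zP_z|v_z|^2\le\frac{4\rho^2}{(L+\rho)^2}\sum_zP_z\log\frac1{P_z}\le\frac{4\rho^2\log N}{(L+\rho)^2}.$$

**Step 3: the bound in terms of $k$.** From $U\ge0$ and (1),
$$|y|\,|v_{z^*}|\ge\frac{L+\rho}{2\rho}|v_{z^*}|^2 .$$
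So $|\nabla U(y)|\le2\rho|y|/(L+\rho)$ almost everywhere. Put $a=\sqrt{2\,\mathrm{KL}(q_x\|\gamma)}$, which is finite by Step 2. The logarithmic Sobolev and transportation inequalities give
$$a\le\frac{2\rho}{L+\rho}(\sqrt k+a).$$
Hence $a\le2\rho\sqrt k/(L-\rho)$, which is the second bound.

By Pinsker's inequality, each of the choices $L=\rho\sqrt{2\log N}/\eta$ and $L=\rho(1+\sqrt k/\eta)$ gives total variation at most $\eta$. Both exceed $\rho$. Lemma 1 completes the proof. ∎

### B.4 Proof of Corollary 1

Call the vectors $f(x)$, and apply Theorem 2 to $p_x=\mathcal N(f(x),I)$, which has rate $1/2$. For $y\sim\gamma$, define
$$G_y(x)=\min\{1,p_x(y)/\gamma(y)\},\qquad H_y(x)=\min\{1,q_x(y)/\gamma(y)\}.$$
Then $\mathbb E|G_y(x)-H_y(x)|\le2\eta$. The map $t\mapsto\min\{1,e^t\}$ is $1$-Lipschitz, so every $H_y$ is $O(\sqrt{\log N}/\eta)$-Lipschitz.

We have $G_y(x)=\min\{1,e^{\langle y,f(x)\rangle-1/2}\}$. Thus $\mathbb E|G_y(x)-G_y(x')|$ is a continuous function of $d(x,x')$ that is positive on $(0,4]$. Its average over pairs is therefore at least some $2\delta>0$ depending only on $\delta_0$.

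Take $\eta=\delta/4$. For some $y$, the average of $|H_y(x)-H_y(x')|$ over pairs is at least $\delta$. Since $0\le H_y\le1$, the $\lceil\delta N/8\rceil$ smallest values and the $\lceil\delta N/8\rceil$ largest values of $H_y$ are separated by at least $\delta/2$. The corresponding sets have the required distance. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

Let $(q_x)$ be $\epsilon'$-mDP and within $\eta$ of the mechanism. Draw $x$ uniformly, and consider the event $F=\{\sum_{i\in I}x_iy_i>0\}$. Under the original mechanism, $F$ has probability $\Phi(6\eta)\ge\frac12+2\eta$, where $\Phi$ is the standard normal distribution function.

Now use $(q_x)$ and condition on the output $(I,y)$. The posterior probabilities of neighboring inputs differ by a factor of at most $e^{\epsilon'}$. So each bit, conditioned on any other bits, has mean at most $\tanh(\epsilon'/2)\le\epsilon'/2$ in absolute value.

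A sign with mean $t$ has KL divergence at most $t^2$ from a uniform sign. By the chain rule, the posterior of $x_I$ has KL divergence at most $s\epsilon'^2/4$ from uniform. For uniform $x_I$, the event $F$ has probability at most $1/2$. Pinsker's inequality gives
$$\tfrac12+2\eta-\eta\le\tfrac12+\epsilon'\sqrt{s/8}.$$
Therefore
$$\epsilon^\star_\eta\ge\eta\sqrt{8/s}. \tag{4}$$

If $s=k$, the means satisfy $|f(x)-f(x')|^2=144\eta^2d(x,x')/k$. Part 1 follows from (1) and (4).

For part 2, let $\Delta$ be the set of coordinates where $x$ and $x'$ differ. Put $t=72\alpha(\alpha-1)\eta^2/s$, which is at most $1$. Comparison with sampling with replacement gives
$$e^{(\alpha-1)D_\alpha(p_x\|p_{x'})}=\mathbb E\,e^{t|I\cap\Delta|}\le\Big(1+\frac{|\Delta|}k(e^t-1)\Big)^s\le e^{2ts|\Delta|/k}.$$
This is RmDP with $\epsilon=144\alpha\eta^2/k$. Now use (4) and $s\le3\alpha^2$. ∎

### C.2 Walks Are Diffusive

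Choose the directions $\omega_i$ independently and uniformly, and take $m$ large.

A *word* of length $j$ is a sequence $(i_1,\sigma_1),\dots,(i_j,\sigma_j)$ of labels and signs. Its *net vector* $a\in\mathbb Z^K$ and its *displacement* $v$ are
$$a_i=\sum_{t:\,i_t=i}\sigma_t,\qquad v=\sum_ia_i\omega_i .$$
Every walk in the labeled graph has a word, and $v$ is the difference of its endpoints. For $h\ge3$, there are at most $2(2K)^j\le e^{2hj}$ words of length at most $j$.

**Lemma 2.** There is an absolute $c_0>0$ with the following property. Let $3\le h\le c_0m$ and $J=\lfloor c_0m/h\rfloor$. With probability $1-o(1)$ as $m\to\infty$, every walk of every length $j$ satisfies
$$|v|^2\le99\,mj\,(1+j/J).$$

*Proof.* Put $G_{ii'}=\langle\omega_i,\omega_{i'}\rangle/m$. For a fixed $K\times K$ matrix $B$, let
$$Q(B)=\sum_{i\ne i'}B_{ii'}G_{ii'}.$$
This is a quadratic form in $Km$ independent signs. Its matrix has zero diagonal, Frobenius norm at most $\|B\|_F/\sqrt m$, and operator norm at most $\|B\|_F/m$. By the Hanson–Wright inequality, there is an absolute $c_1>0$ such that
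$$|Q(B)|\le\tfrac12\|B\|_F \tag{5}$$
fails with probability at most $2e^{-c_1m}$.

Consider a word and a label $i$ that occurs in it. Let $b^{(i)}$ be the net vector of the subword from the first occurrence of $i$ to the last, inclusive. Then $b^{(i)}_i=a_i$. Set $b^{(i)}=0$ for labels that do not occur, and define $B'_{ii'}=a_ib^{(i)}_{i'}$.

The matrices $B'$ and $aa^\top$ depend only on the word. Take $c_0=c_1/4$. By a union bound, with probability at least $1-4e^{-c_1m/2}$, inequality (5) holds for both matrices and all words of length at most $J$. Assume that it does.

Fix $j\le J$. Among all walks of length at most $j$, choose one that maximizes $|a|$. Its subwalks are also walks, so $|b^{(i)}|\le|a|$ for each $i$. Hence $\|B'\|_F\le|a|^2$.

For a label $i$ that occurs, the subwalk defining $b^{(i)}$ starts and ends at endpoints of edges with label $i$. At such points $\varphi_i\in[-16,17]$. Therefore
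$$\Big|a_i+\sum_{i'\ne i}b^{(i)}_{i'}G_{ii'}\Big|\le33 .$$
Multiplying the expression inside the absolute value by $a_i$ and summing gives
$$|a|^2+Q(B')\le33\sum_i|a_i|\le33j .$$
By (5), $|a|^2\le66j$. By maximality, this bound holds for every walk of length at most $j$. Applying (5) to $aa^\top$ gives, for every such walk,
$$|v|^2=m\big(|a|^2+Q(aa^\top)\big)\le\tfrac32m|a|^2\le99mj .$$

Finally, split a longer walk into $\lceil j/J\rceil$ pieces of length at most $J$ and apply the Cauchy–Schwarz inequality. ∎

### C.3 Averaging over the Directions

For a displacement $v$, put $t_i(v)=\min\{\pi|\varphi_i(v)|,\log3\}$.

**Lemma 3.** Let $h\ge10\log m$. With probability $1-o(1)$, every word of length at most $m$ and every integer $\beta\in[2,h/10]$ satisfy
$$\frac1K\sum_i\cosh\big(\beta t_i(v)\big)\le\exp\Big(\frac{\pi^2\beta^2|v|^2}{2m^2}+\frac1m\Big).$$

*Proof.* Fix the word and $\beta$. Condition on the directions whose labels occur in the word. This fixes $v$.

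The remaining terms $\cosh(\beta t_i)$ are independent and lie in $[1,3^\beta]$. Each has mean at most
$$\prod_{r=1}^m\cosh(\pi\beta v_r/m)\le R:=\exp\Big(\frac{\pi^2\beta^2|v|^2}{2m^2}\Big).$$

We have $9^\beta\le e^{0.22h}$ and $m\le e^{0.1h}$. By Hoeffding's inequality, the sum of these terms exceeds $KR+K/(2m)$ with probability at most
$$\exp\Big(-\frac K{2m^29^\beta}\Big)\le\exp\big(-\tfrac12e^{0.58h}\big).$$
The labels in the word contribute at most $m3^\beta\le K/(2m)$. Outside the failure event, the average is thus at most $R+1/m\le Re^{1/m}$.

There are at most $he^{2hm}\le\exp(3he^{0.1h})$ choices of word and $\beta$. A union bound finishes the proof. ∎

### C.4 Proof of Theorem 4

Fix directions for which the conclusions of Lemmas 2 and 3 both hold.

**Parts 1 and 2.** The function $\log(1+\frac12\cos\theta)$ is $1$-Lipschitz and has oscillation $\log3$. Let $v=x-x'$. Given the label $i$, the likelihood ratio $p_x/p_{x'}$ therefore lies in $[e^{-t_i},e^{t_i}]$, where $t_i=t_i(v)$. This proves part 1.

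Under $p_{x'}$, the ratio has conditional mean $1$. By convexity, its $\beta$-th moment is largest when it takes only the two extreme values. That moment is at most
$$\frac{e^{\beta t_i}+e^{(1-\beta)t_i}}{1+e^{t_i}}=\frac{\cosh((\beta-\frac12)t_i)}{\cosh(t_i/2)}\le\cosh(\beta t_i).$$

Suppose that $x\ne x'$ are at graph distance $j\le m$, and that $\beta\in[2,h/10]$ is an integer. Apply Lemmas 2 and 3 to a shortest walk, and use $J\ge c_0m/(2h)$. We obtain
$$D_\beta(p_x\|p_{x'})\le\frac{\pi^2\beta|v|^2}{m^2}+\frac1m\le C\beta\Big(\frac jm+\frac{j^2h}{m^2}\Big).$$
Rounding $\beta$ up extends the final bound to all real $\beta\in(1,h/20]$, with a larger $C$. If the graph distance exceeds $m$, that bound holds with $j=m$ by part 1. So it always holds with $j=d(x,x')$.

Now combine it with part 1, using $\min\{\log3,s+t\}\le s+\sqrt{t\log3}$. This gives
$$D_\beta(p_x\|p_{x'})\le C\,\frac{\beta+\sqrt{\beta h}}m\,d(x,x').$$
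Since $\beta\le h$, part 2 follows.

**Part 3.** We first build a prior under which each label gives a large weighted matching. For integers $t$, let $\psi(t)=\cos(\pi t/(2A))$ if $|t|\le A$, and $\psi(t)=0$ otherwise. Let $\mu(x)\propto\prod_r\psi(x_r)^2$.

For $|t|<A$ we have $\psi(t-1)+\psi(t+1)=2\cos(\pi/(2A))\psi(t)$. It follows that
$$\sum_x\sqrt{\mu(x)\mu(x+\omega_i)}=\cos^m\Big(\frac\pi{2A}\Big).$$
So the total variation between $\mu$ and its translate by $\omega_i$ is at most $\pi\sqrt m/(2A)<1/4$.

Under $\mu$, the variable $\varphi_i$ has mean $0$ and variance at most $A^2/m\le64$. Thus $\mu(|\varphi_i|>16)\le1/4$. Define
$$\Gamma_i(x)=\min\{\mu(x),\mu(x+\omega_i)\}\,\mathbf 1\{|\varphi_i(x)|\le16\},\qquad\kappa=\frac1K\sum_{i,x}\Gamma_i(x).$$
Then $\kappa\ge1/2$, and $d(x,x+\omega_i)=1$ whenever $\Gamma_i(x)>0$.

Let $F_{i,x}$ be the event that the released label is $i$ and $\cos(\theta-\pi\varphi_i(x))>0$. Since $\varphi_i(x+\omega_i)=\varphi_i(x)+1$,
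$$p_x(F_{i,x})=\frac1K\Big(\frac12+\frac1{2\pi}\Big),\qquad p_{x+\omega_i}(F_{i,x})=\frac1K\Big(\frac12-\frac1{2\pi}\Big).$$

Let $(q_x)$ be $\epsilon'$-mDP and within $\eta=1/20$ of $(p_x)$. Events with different labels are disjoint. So for each $x$, both functions
$$\sum_i\Gamma_i(x)\mathbf 1_{F_{i,x}}\qquad\text{and}\qquad\sum_i\Gamma_i(x-\omega_i)\mathbf 1_{F_{i,x-\omega_i}}$$
take values in $[0,\mu(x)]$. Replacing $p_x$ by $q_x$ changes their expectations by at most $\eta\mu(x)$. Summing over $x$ gives
$$
\begin{aligned}
\kappa\Big(\frac12+\frac1{2\pi}\Big)-\eta
&\le\sum_{i,x}\Gamma_i(x)\,q_x(F_{i,x})\\
&\le e^{\epsilon'}\sum_{i,x}\Gamma_i(x)\,q_{x+\omega_i}(F_{i,x})\\
&\le e^{\epsilon'}\Big(\kappa\Big(\frac12-\frac1{2\pi}\Big)+\eta\Big).
\end{aligned}
$$
Since $\eta/\kappa\le1/10$, we get $e^{\epsilon'}\ge0.559/0.441>e^{1/5}$. ∎

### C.5 Proof of Theorem 5

Put $m=\lfloor\log N/\log\log N\rfloor$. For large $N$, the grid has $(2A+1)^m\le m^m\le N$ points.

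**Part 1.** It suffices to attain each of the two summands separately. Randomized response on two points at distance $1$, with probabilities $3/4$ and $1/4$, is RmDP at every order with $\epsilon=\log3$. It has $\epsilon^\star_{1/20}\ge\log(7/3)$. This gives the first summand.

For the second summand there are three cases.

- If $\alpha\le\log\log N$, use Theorem 3(2) with $k=\lfloor\log_2N\rfloor$ and $\eta=1/20$.
- If $\log\log N<\alpha\le c_0m/20$, use Theorem 4 with $h=20\alpha$. It gives $\epsilon=C\alpha/m$ and $\epsilon^\star_{1/20}\ge1/5$.
- If $\alpha>c_0m/20$, the second summand is bounded by a constant, so randomized response suffices.

**Part 2.** Use Theorem 4 with $h=m^{2/3}$, so that $\sqrt h/m=1/h$. For $\beta\le h/20$, we get $D_\beta\le C_0\beta\, d(x,x')/h$. For $\beta>h/20$ and $x\ne x'$, we get $D_\beta\le\log3\le22\beta\, d(x,x')/h$. The mechanism therefore has rate $\rho=Cm^{-2/3}$, while $\epsilon^\star_{1/20}\ge1/5$. ∎

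## D Proof of Theorem 6

If two keys are at distance $r$, the corresponding permuted matrices differ in at most $2r$ rows. Hence $\|gW-g'W\|_F^2\le2\rho r$, which is (1).

Fix a key $g$, and use the cell masses $b_z$ of Appendix B.3, with $d_z=d(g,z)$. We claim that $b_z\le e^{-Td_z}$ for every key $z$.

If $\rho>T$, then $L=T$, and the claim follows from the definition of $b_z$. If $\rho\le T$, then $L=2\sqrt{\rho T}-\rho\ge\rho$. The claim is clear when $v_z=0$. Otherwise, the function $s\mapsto(Ld_z+s/2)^2/(2s)$ decreases on $(0,2Ld_z]$, and $|v_z|^2\le2\rho d_z\le2Ld_z$. So (3) gives
$$b_z\le\exp\Big(-\frac{(L+\rho)^2}{4\rho}d_z\Big)=e^{-Td_z}.$$

At most $\binom n2^r$ keys are at distance $r$ from $g$. Therefore
$$Z_g=\sum_zb_z\le\sum_{r\ge0}\eta^r=\frac1{1-\eta}.$$
It follows that $q_g\ge(1-\eta)p_g$, and so $\mathrm{TV}(p_g,q_g)\le\eta$.

Permuting the rows of the output preserves Lebesgue measure and the law of the noise. The transposition metric is invariant under multiplication on either side. Thus $Z_g$ does not depend on $g$, and $\mathcal Q$ is $L$-mDP by Lemma 1.

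Finally, let $x,x'$ be texts at finite distance $r$. Write $x'=ux$, where $u$ is a product of $r$ transpositions. Since $gu^{-1}$ is uniform, $(gx',\mathcal Q(g))$ has the same law as $(gx,\mathcal Q(gu^{-1}))$. For each fixed $g$, the densities of $\mathcal Q(g)$ and $\mathcal Q(gu^{-1})$ differ by a factor of at most $e^{Lr}$. Averaging over $g$ proves the last claim. ∎
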